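# Exact Robust Reach-Avoid Sets under an Ellipsoidal Disturbance Can Need Doubly Exponential Linear Lifts and Have coNEXP-Hard Membership

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lagrangian underapproximation of a stochastic reach-avoid level-set replaces Gaussian noise by an ellipsoid and computes a robust reach-avoid set. For linear dynamics and polytopic constraints this set is a polytope. We show that the ellipsoid can nevertheless make it exponentially more costly to describe than any fixed polytopic disturbance set can. With a rational polytopic disturbance set, the $N$-time set has a linear lift of size $2^{O(N)}$, and membership is in EXP. We construct two fixed, time-invariant linear systems with rational polytopic constraints and the unit ball as disturbance set. For the first, every exact linear lift has size at least $2^{2^{N-5}}$ for large $N$, even with real coefficients and integer variables. For the second, membership is coNEXP-hard with $N$ in unary, and it is coNEXP-complete once a doubly exponentially small tolerance on the radius is allowed. Both systems have large dimension and are tuned to the radius of the ball. The results concern exact or extremely accurate computation.

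## I. Introduction

A reach-avoid specification asks a controller to bring a system to a target without leaving a safe region. For stochastic systems, the states from which this succeeds with probability at least $\beta$ are characterized by dynamic programming [3], which is usually carried out on a grid. Gleason, Vinod, and Oishi [1], [2] avoid the grid. They confine the noise to a set $\mathcal E$ of probability $\beta^{1/N}$ and run the set recursion of Bertsekas and Rhodes [4] over the horizon $N$. For Gaussian noise they take $\mathcal E$ to be an ellipsoid, and they represent all other sets as polytopes.

The ellipsoid appears to come at no cost, since subtracting a compact set from a polytope only shifts the right-hand sides of its inequalities [5]. The obstacle identified in [1] is the conversion between vertices and facets. Lifted representations, such as constrained and hybrid zonotopes [6], [7], avoid this conversion. For a polytopic $\mathcal E$, the scenario tree of [8] is an exact lift of singly exponential size. For an ellipsoidal $\mathcal E$, lifted inner and outer approximations are developed in [9]. We ask whether the ellipsoid is really no more costly than a polytope.

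The closest lower bounds that we know concern a single step, with the dimension part of the input. Unless P = NP, the Minkowski difference of a constrained zonotope and a zonotope cannot be written as a constrained zonotope in polynomial time [10]. Verifying control invariance of a polytope is coNP-complete [11]. Doubly exponential bounds are classical for real quantifier elimination [13], [14], but those constructions use disjunctions and produce nonconvex sets.

We fix the system and let only the horizon grow. For rational polytopic constraints and $\mathcal E$ the unit ball, our contributions are:

a) a system whose robust reach-avoid sets need exact linear lifts of doubly exponential size, with no complexity assumption;

b) a system for which membership in these sets is coNEXP-hard; and

c) a matching coNEXP upper bound when a doubly exponentially small tolerance on the radius is allowed.

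The difficulty is that a ball perturbs every coordinate at every step, which would ordinarily destroy any high-precision information in the state. We let the state hold quadratic polynomials, in coordinates for which a translate of the ball is inscribed in the cone of nonnegative polynomials. The disturbance then preserves every true nonnegativity claim and can expose any false one.

Several ingredients are borrowed. Serving several recursive calls with one universal quantifier goes back to [12], [13]. Our recursion for digit sets is related to the recursive interpolation of the square function in [15]. The size bound combines parameter counting for polygons [16] with a dimension count for square roots from algebraic complexity [17]. The hardness proof uses digit masks [18] and tilings [19].

Section II formulates the problems, and Section III proves the upper bounds. Section IV gives the main construction. Section V specializes it to the two systems, and Section VI concludes.

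## II. Problem Statement

We write $|\cdot|$ for the Euclidean norm and $\mathcal B_n$ for the closed unit ball of $\mathbb R^n$. The Minkowski difference is $\mathcal S\ominus\mathcal E=\{s:s+\mathcal E\subseteq\mathcal S\}$. Polytopes are bounded. Constants in $O(\cdot)$ may depend on the system but not on the time index. EXP and NEXP denote deterministic and nondeterministic time $2^{\mathrm{poly}}$, and coNEXP consists of the complements of NEXP problems. Hardness refers to polynomial-time many-one reductions.

### A. System formulation

A *polytopic system* consists of the dynamics
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n,\ u_k\in\mathcal U,$$
a safe set $\mathcal K$, and a target set $\mathcal T$. The matrices are rational, $A$ is nonsingular, and $\mathcal U,\mathcal K,\mathcal T$ are rational polytopes.

### B. Robust reach-avoid sets

For a nonempty disturbance set $\mathcal E$, the robust reach-avoid sets satisfy [1, Thm. 1]
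$$\mathcal D_0(\mathcal E)=\mathcal T,\qquad \mathcal D_{k+1}(\mathcal E)=\{x\in\mathcal K:\exists u\in\mathcal U,\ Ax+Bu\in\mathcal D_k(\mathcal E)\ominus\mathcal E\}.\tag{1}$$
They are convex, so replacing $\mathcal E$ by its convex hull does not change them.

For centered isotropic Gaussian noise, Algorithm 1 of [1] returns $\mathcal D_N(\mathcal B_n)$ when $\mathbb P(|w_k|\le1)=\beta^{1/N}$. For each $N$, this can be arranged by fixing the variance and choosing $\beta$, or by fixing $\beta\in(0,1)$ and choosing the variance.

### C. Linear lifts and membership

A *linear lift* of $\mathcal D\subseteq\mathbb R^n$ is a description
$$\mathcal D=\{x:\exists z\in\mathbb R^{s_1}\times\mathbb Z^{s_2},\ Fx+Gz\le h\}\tag{2}$$
with arbitrary real $F,G,h$. Its *size* is $s_1+s_2$ plus the number of inequalities. Facet lists, vertex lists, constrained zonotopes, and hybrid zonotopes all give linear lifts.

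The *membership problem* asks whether $x\in\mathcal D_N(\mathcal E)$, given a rational $x$ in binary and $N$ in unary. The *tolerant membership problem* for the ball has a further unary input $\ell$, and we put $\vartheta=2^{-2^\ell}$. The answer must be yes if $x\in\mathcal D_N(\mathcal B_n)$ and no if $x\notin\mathcal D_N((1-\vartheta)\mathcal B_n)$. Otherwise either answer is allowed.

### D. Problem statements

**Problem 1.** Determine how fast the size of the smallest linear lift of $\mathcal D_N(\mathcal B_n)$ can grow with $N$ for a fixed polytopic system.

**Problem 2.** Determine the complexity of membership and of tolerant membership in $\mathcal D_N(\mathcal B_n)$.

## III. Upper Bounds via Scenario Trees

A *scenario tree* of depth $0$ is a leaf, to which we assign the set $\mathcal T$. A tree $\mathfrak t$ of depth $k+1$ is a finite list of pairs $(w_i,\mathfrak t_i)$, with labels $w_i\in\mathbb R^n$ and trees $\mathfrak t_i$ of depth $k$. We assign to it
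$$\mathcal D(\mathfrak t)=\{x\in\mathcal K:\exists u\in\mathcal U,\ Ax+Bu+w_i\in\mathcal D(\mathfrak t_i)\ \forall i\}.$$
The condition $x\in\mathcal D(\mathfrak t)$ is a linear feasibility problem with one input vector per internal node. The point $x$ and the labels enter only its right-hand side, and they do so affinely.

**Lemma 1.** *We have $x\notin\mathcal D_k(\mathcal E)$ if and only if $x\notin\mathcal D(\mathfrak t)$ for some $(n+1)$-ary tree $\mathfrak t$ of depth $k$ with labels in $\mathcal E$.*

*Proof.* The inclusion $\mathcal D_k(\mathcal E)\subseteq\mathcal D(\mathfrak t)$ follows from (1). We prove the converse by induction, the cases $k=0$ and $x\notin\mathcal K$ being immediate. Let $x\in\mathcal K\setminus\mathcal D_{k+1}(\mathcal E)$. By the induction hypothesis, the compact convex sets $(Ax+B\mathcal U)\cap(\mathcal D(\mathfrak t)-w)$ have empty intersection as $w$ and the depth-$k$ tree $\mathfrak t$ vary. By Helly's theorem, some $n+1$ of them have empty intersection. These form the required tree. ∎

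The next proposition collects known facts for comparison.

**Proposition 1.** *Fix a polytopic system and a compact set $\mathcal E$. Then $\mathcal D_N(\mathcal E)$ is described by $2^{2^{O(N)}}$ linear inequalities. If $\mathcal E$ is a polytope, then $\mathcal D_N(\mathcal E)$ has a linear lift of size $2^{O(N)}$. If this polytope is rational, membership is in EXP.*

*Proof.* The Minkowski difference preserves the number of inequalities. Fourier–Motzkin elimination of an input coordinate at most squares it. For a polytope $\mathcal E$, the set $\mathcal D_N(\mathcal E)$ equals $\mathcal D(\mathfrak t)$ for the tree in which every internal node has one child per vertex of $\mathcal E$ [8]. ∎

The *square-root sum problem* asks whether $\sum_i\sqrt{a_i}>a$ for given rationals $a_i\ge0$ and $a$. It lies in PSPACE [20].

**Proposition 2.** *For $\mathcal E=\mathcal B_n$, tolerant membership is in coNEXP. Exact membership is in EXPSPACE, and it is in coNEXP if the square-root sum problem is in NP.*

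*Proof.* Let $\mathcal E'=\mathcal B_n\cap(\vartheta/n)\mathbb Z^n$. Its convex hull contains $(1-\vartheta)\mathcal B_n$. If $x\notin\mathcal D_N((1-\vartheta)\mathcal B_n)$, Lemma 1 therefore gives a tree with labels in $\mathcal E'$ and $x\notin\mathcal D(\mathfrak t)$. This tree can be guessed, and checked by linear programming, in exponential time. No such tree exists if $x\in\mathcal D_N(\mathcal B_n)$.

For exact membership, write the constraints of the $(n+1)$-ary tree as $G\bar u\le h+\sum_vG_vw_v$. Apply Farkas' lemma and minimize over the labels $w_v\in\mathcal B_n$. We find that $x\notin\mathcal D_N(\mathcal B_n)$ exactly when
$$\sum_v|G_v^\top\lambda|-h^\top\lambda>0$$
for some $\lambda$ in the polytope $\{\lambda\ge0:G^\top\lambda=0,\ \mathbf 1^\top\lambda=1\}$. The left side is convex in $\lambda$, so we may take $\lambda$ to be a vertex, which has exponentially many bits. Guessing it leaves one square-root sum instance of exponential size. ∎

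## IV. Encoding Digit Equations in Robust Reach-Avoid Sets

Fix a prime $b\ge11$, and define
$$\epsilon_k=b^{-2^k},\qquad \delta_k=b^{-2^{\lfloor k/2\rfloor}},\qquad \mathcal C_k=\Big\{\sum_{t=0}^{2^k-1}a_tb^{-t}:a_t\in\{0,1\}\Big\}.$$
Then $\mathcal C_k\subseteq[0,1.1]$, distinct points of $\mathcal C_k$ are at least $b\epsilon_k$ apart, and $\mathcal C_{k+1}=\mathcal C_k+\epsilon_k\mathcal C_k$.

Fix finitely many integer polynomials $g_l(y,\epsilon,\delta)$, where $y\in\mathbb R^d$. We require each to be *separable*: as a function of $y$, it is a sum of univariate polynomials of degree at most two. Fix also integer linear forms $\xi(y)$ and $\zeta(y)$. Define
$$\mathcal Y_k=\{y\in\mathcal C_k^d:g_l(y,\epsilon_k,\delta_k)=0\ \forall l\},$$
$$L_q(y)=q_1+q_2\xi(y)+\zeta(y),\qquad \Pi_k=\{q\in\mathbb R^2:L_q\ge0\text{ on }\mathcal Y_k\}.$$
For $k<0$, put $\mathcal Y_k=\emptyset$ and $\Pi_k=\mathbb R^2$. Since the sets $\mathcal Y_k$ are uniformly bounded, there is an integer $R\ge5$ such that $q_*=(R,0)$ satisfies $q_*+2\mathcal B_2\subseteq\Pi_k$ for all $k$.

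We will realize the parts of $\Pi_k$ and $\Pi_k\ominus\mathcal B_2$ within $R\mathcal B_2$ in sections of the robust reach-avoid sets of one system.

### A. Reduction to a transition relation

Let $\mathcal X\subseteq\mathbb R^\nu$ be a rational cube. Let $\mathcal Z_0\subseteq\mathcal X$ and $\mathcal G\subseteq\mathcal X\times\mathcal X$ be nonempty rational polytopes. For $\mathcal F\subseteq\mathbb R^\nu$, put $\mathcal Z_0(\mathcal F)=\mathcal Z_0$ and
$$\mathcal Z_{k+1}(\mathcal F)=\{c:\exists c^+,\ (c,c^+)\in\mathcal G,\ c^++\mathcal F\subseteq\mathcal Z_k(\mathcal F)\}.\tag{3}$$

**Lemma 2.** *There are a polytopic system with state $(p,c,t)\in\mathbb R^\nu\times\mathbb R^\nu\times\mathbb R$ and a finite rational set $\mathcal E_0\subseteq\mathcal B_n$ with the following property. Let $\mathcal E_0\subseteq\mathcal E\subseteq\mathcal B_n$, and let $\mathcal F$ be the projection of $\mathcal E$ onto the $c$-coordinates. Then, for all $c\in\mathcal X$ and $k\ge0$,*
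$$c\in\mathcal Z_k(\mathcal F)\iff(0,c,-1)\in\mathcal D_k(\mathcal E).$$

*Proof.* Write $\mathcal G=\{v:a_i^\top v\le h_i\ \forall i\}$ with rational $a_i\ne0$ and $h_i$. Let $\mathcal K$ be the polytope
$$|t|\le1,\qquad a_i^\top(p,c)+\tfrac12(|a_i|^2-1)t\le h_i+\tfrac12(|a_i|^2+1)\quad\forall i.$$
The normal of the $i$th inequality has length $\tfrac12(|a_i|^2+1)$. Hence the unit normals of all the inequalities form a rational set $\mathcal E_0$, and $\mathcal K\ominus\mathcal E=\mathcal G\times\{0\}$.

At $t=-1$, the $i$th inequality reads $a_i^\top(p,c)\le h_i+|a_i|^2$. By first multiplying every $(a_i,h_i)$ by a large integer, we ensure that $(0,c,-1)\in\mathcal K$ for all $c\in\mathcal X$.

Put $A(p,c,t)=(c,p,t)$, $B(u,u')=(0,u,u')$, and $\mathcal T=\mathcal K\cap\{c\in\mathcal Z_0\}$. Take for $\mathcal U$ a cube so large that every $(p,c,t)\in\mathcal K$ can be sent to $(c,c^+,0)$ for any $c^+\in\mathcal X$. Comparing (1) with (3) gives $\mathcal D_k(\mathcal E)=\mathcal K\cap\{c\in\mathcal Z_k(\mathcal F)\}$ by induction. ∎

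### B. Disturbances as nonnegative polynomials

A *round quadratic* is a polynomial $\chi(y)=\chi_0+\chi_1^\top y+\chi_2|y|^2$, in either one or $d$ variables. Let $e(y)=1+|y|^2$, and use the norm $\|\chi\|=\sup_y|\chi(y)|/e(y)$.

Choose positive rationals $\alpha,\gamma$ with
$$\alpha^2+\gamma^2=1,\qquad 40\gamma\sqrt{d+1}\le1.$$
We identify a coordinate vector $c=(c_1,c_2,\bar c)$ with the round quadratic
$$[c](y)=e(y)\,\sigma(y)^\top c,\qquad \sigma(y)=\Big(\alpha,\ \gamma\frac{1-|y|^2}{1+|y|^2},\ \gamma\frac{2y}{1+|y|^2}\Big).$$
This is a rational linear isomorphism. The vector $\sigma(y)$ has unit length and is rational when $y$ is. Stereographic projection has dense image in the sphere, so
$$\|[c]\|=\alpha|c_1|+\gamma|(c_2,\bar c)|.\tag{4}$$
Define a translated ball and a rational polyhedral cone by
$$\Omega=\{e+[w]:|w|\le1\},\qquad \mathcal H=\{[c]:\alpha c_1\ge\gamma\|(c_2,\bar c)\|_1\}.$$

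**Lemma 3.**

a) *Every $\omega\in\Omega$ is nonnegative and satisfies $\omega(0)+\omega_2\ge\gamma^2$.*

b) *The polynomial $e+[-\sigma(y)]\in\Omega$ vanishes at $y$.*

c) *The members of $\mathcal H$ are nonnegative, and $se+\phi\in\mathcal H$ whenever $s\ge1/10$ and $\|\phi\|\le4\gamma$.*

*Proof.* We have $(e+[w])(y)=e(y)(1+\sigma(y)^\top w)$, which gives b) and the nonnegativity in a). Moreover, $\omega(0)+\omega_2=2(1+\alpha w_1)\ge2(1-\alpha)\ge\gamma^2$. Part c) follows from (4) and the inequalities $|v|\le\|v\|_1\le\sqrt{d+1}\,|v|$ for $v=(c_2,\bar c)$. ∎

### C. Recursive certificates of nonnegativity

Write $g_l(y)$ for $g_l(y,\epsilon_k,\delta_k)$, and let $m\ge1$ bound the total degrees of the $g_l$. The number $\delta_k$ and all points of $\mathcal C_k$ are integer multiples of $\epsilon_k$. Hence
$$y^*\in\mathcal C_k^d,\quad g_l(y^*)\ne0\quad\Longrightarrow\quad|g_l(y^*)|\ge\epsilon_k^m.\tag{5}$$
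Choose an integer $\Gamma\ge1$ such that, for all $k,l$, all $y^*\in\mathcal C_k^d$, and all $y\in\mathbb R^d$,
$$|g_l(y)-g_l(y^*)|\le\Gamma\big(|y-y^*|+|y-y^*|^2\big).\tag{6}$$
Put $\rho_k=\epsilon_k^m/(4\Gamma)$ and $\mathcal O=\{y\in\mathbb R^d:|y|^2\le4d\}$.

We use six *types* of round quadratics. At level $k$, type $i$ has a finite test set $X_k^i$ and a convex cone $\mathcal S_k^i$. The cone consists of the round quadratics $\chi$ that are nonnegative on $X_k^i$ and satisfy the further condition below.

| Type | Variables | $X_k^i$ | Further condition |
|---|---|---|---|
| 1 | 1 | $\{\epsilon_k\}$ | none |
| 2 | 1 | $\{\delta_k\}$ | none |
| 3 | 1 | $\{\delta_{k+1}\}$ | none |
| 4 | 1 | $\mathcal C_k$ | $\chi_2\ge0$, and $\chi\ge-16\epsilon_k^2\chi_2$ on $\mathbb R$ |
| 5 | $d$ | $\mathcal Y_{k-1}$ | $\chi_2\ge0$, and $\chi\ge-\rho_{k-1}^2\chi_2$ on $\mathcal O$ (none if $k=0$) |
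| 6 | $d$ | $\mathcal Y_{k-2}$ | $\chi_2\ge0$ |

Each cone contains all nonnegative round quadratics. By Lemma 3a,
$$\mathcal S_k^i+\Omega\subseteq\mathcal S_k^i.\tag{7}$$

A *rule* for type $i$ is a rational polyhedral cone $\mathcal P_i$ of tuples $(\chi;(\phi^j)_{j\in J_i})$. The parent $\chi$ has type $i$, and each of the finitely many children $\phi^j$ has a prescribed type $\tau(j)$. Rules do not depend on $k$.

**Lemma 4.** *There are rules $\mathcal P_1,\dots,\mathcal P_6$ and a constant $\Lambda$ such that the following hold for every type $i$ and every $k\ge0$.*

*(Soundness.) If a tuple lies in $\mathcal P_i$ and each child $\phi^j$ is nonnegative on $X_k^{\tau(j)}$, then the parent is nonnegative on $X_{k+1}^i$.*

*(Completeness.) Every $\chi\in\mathcal S_{k+1}^i$ with $\|\chi\|\le1$ is the parent of a tuple in $\mathcal P_i$ with $\|\phi^j\|\le\Lambda\|\chi\|$ and $\phi^j+\Omega\subseteq\mathcal S_k^{\tau(j)}$ for all $j$.*

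*Proof.* Rules may use auxiliary real variables, since projections of rational polyhedral cones are again such cones. By (7), it suffices for completeness to place the children in $\mathcal S_k^{\tau(j)}$. We do so in all cases except the main child of type 6.

*Multiplication by constants.* Given variables $u,v$, add two children $y\mapsto\pm(v-uy)$ of type 1. Both are nonnegative on $X_k^1$ exactly when $v=\epsilon_ku$, and then both lie in $\mathcal S_k^1$. Types 2 and 3 similarly enforce multiplication by $\delta_k$ and $\delta_{k+1}$.

Repeating this device, a rule may use homogeneous linear constraints whose coefficients are fixed rational polynomials in $\epsilon_k,\delta_k,\delta_{k+1}$. The added children have norm $O(\|\chi\|)$ provided that the variables are $O(\|\chi\|)$. We leave these children implicit.

*Types 1–3.* The rules are $\chi(\epsilon_k^2)\ge0$, $\chi(\delta_{k+1})\ge0$, and $\chi(\delta_k^2)\ge0$, respectively. Both properties follow from $\epsilon_{k+1}=\epsilon_k^2$ and $\delta_{k+2}=\delta_k^2$.

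*Type 4.* Write $\epsilon=\epsilon_k$. The rule has auxiliary variables $a,a'$ and three children of type 4:
$$\phi^1(y)=\chi(y)-a,\qquad \phi^2(y)=\chi(y+2\epsilon)-a',$$
$$\phi^3(y)=(1-\tfrac y2)a+\tfrac y2a'-\epsilon^2\chi_2\,y(2-y).$$
For all real $p$ and $y$,
$$\chi(p+\epsilon y)=(1-\tfrac y2)\phi^1(p)+\tfrac y2\phi^2(p)+\phi^3(y).\tag{8}$$
Taking $p,y\in\mathcal C_k\subseteq[0,2]$ proves soundness.

Let $\chi\in\mathcal S_{k+1}^4$. If $\chi_2=0$, then $\chi$ is a nonnegative constant, and we take $a=a'=\chi$. Otherwise $\chi(y)=\chi_2(y-z)^2+\chi(z)$, where $-16\epsilon^4\chi_2\le\chi(z)\le\chi(0)$. There are two cases.

Suppose that $z\in[p-2\epsilon,p+4\epsilon]$ for some $p\in\mathcal C_k$. Take $a=\chi(p)$ and $a'=\chi(p+2\epsilon)$. The minimizers $z$ and $z-2\epsilon$ of $\phi^1$ and $\phi^2$ lie within $4\epsilon$ of $p$, so $p$ is the point of $\mathcal C_k$ nearest to each. Both children vanish at $p$ and therefore lie in $\mathcal S_k^4$. By (8), $\phi^3(y)=\chi(p+\epsilon y)$. This is nonnegative on $\mathcal C_k$, has leading coefficient $\epsilon^2\chi_2$, and is at least $-16\epsilon^4\chi_2$. So it too lies in $\mathcal S_k^4$.

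Otherwise both $z$ and $z-2\epsilon$ are at distance at least $2\epsilon$ from $\mathcal C_k$. Take $a=a'=\chi(z)+4\epsilon^2\chi_2$. Then $\phi^1(y)=\chi_2((y-z)^2-4\epsilon^2)$ lies in $\mathcal S_k^4$, and so does $\phi^2$. Finally, $\phi^3\ge(3\epsilon^2-16\epsilon^4)\chi_2\ge0$ on $\mathbb R$.

In both cases $a,a'=O(\|\chi\|)$.

*Type 5.* The rule has $d$ children of type 4 and auxiliary variables $\lambda_l\in\mathbb R$ and $\mu\ge0$. It requires the polynomial identity
$$\chi(y)=\sum_{j=1}^d\phi^j(y_j)+\sum_l\lambda_lg_l(y)+\mu(4d-|y|^2).\tag{9}$$
Evaluating on $\mathcal Y_k$ proves soundness.

For completeness, note that a nonnegative separable quadratic is a sum of nonnegative univariate quadratics. Their coefficients are bounded by those of the sum, because their constant terms are nonnegative. We call this *splitting* the quadratic.

Let $\chi\in\mathcal S_{k+1}^5$, write $\rho=\rho_k$, and let $z$ minimize $\chi$ on $\mathcal O$. The optimality conditions give $\mu\ge0$, zero unless $z\in\partial\mathcal O$, such that
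$$\tilde\chi(y):=\chi(y)-\mu(4d-|y|^2)=(\chi_2+\mu)|y-z|^2+\chi(z).$$
Evaluating at $0$ gives $4d\mu\le\chi(0)-\chi(z)=O(\|\chi\|)$. If $\chi(z)\ge0$, take all $\lambda_l=0$ and split $\tilde\chi$. Otherwise $\chi_2>0$, and
$$\tilde\chi(y)=(\chi_2+\mu)(|y-z|^2-r^2)\quad\text{with }0<r\le\rho.$$

If $z$ is at distance at least $r$ from $\mathcal C_k^d$, choose $0\le r_j\le\operatorname{dist}(z_j,\mathcal C_k)$ with $\sum_jr_j^2=r^2$. Take all $\lambda_l=0$ and $\phi^j(y_j)=(\chi_2+\mu)((y_j-z_j)^2-r_j^2)$. These children lie in $\mathcal S_k^4$, since $r_j\le\rho\le4\epsilon_k$.

In the remaining case, $|y^*-z|<r$ for some $y^*\in\mathcal C_k^d$. Then $z$ is interior to $\mathcal O$, so $\mu=0$ and $\chi(y^*)<0$. Hence $y^*\notin\mathcal Y_k$, and by (5) some $g=\pm g_l$ satisfies $g(y^*)\ge4\Gamma\rho$. Put $s=|y-y^*|$. Then
$$|y-z|^2-r^2\ge s^2-2\rho s-\rho^2\ge s^2/2-3\rho^2.$$
Using (6) and $2\rho\le1/4$, we obtain
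$$\frac{\chi(y)}{\chi_2}+\frac{2\rho}{\Gamma}g(y)\ \ge\ \frac{s^2}2-3\rho^2+8\rho^2-2\rho s-\frac{s^2}4\ =\ \Big(\frac s2-2\rho\Big)^2+\rho^2.$$
Splitting $\chi+(2\rho\chi_2/\Gamma)g$ gives (9). In every case, all multipliers and children are $O(\|\chi\|)$.

*Type 6.* The rule has one child $\phi=\eta_k\chi$ of type 5, where
$$\eta_k=\frac{\gamma^2\epsilon_k^m}{16\Gamma^2(8d+1)^2}.$$
Soundness holds because $X_{k+1}^6=X_k^5$. Completeness is immediate for $k=0$.

For $k\ge1$, put $\rho=\rho_{k-1}$, so that $\eta_k=\gamma^2\rho^2/(8d+1)^2$. Let $\omega\in\Omega$ and $y\in\mathcal O$. The identity $\omega(0)+\omega(2y)=2\omega(y)+2\omega_2|y|^2$ and Lemma 3a give
$$\gamma^2\le\omega(0)+\omega_2\le(8d+1)(\omega(y)+\omega_2).$$
Since $\|\chi\|\le1$, it follows that
$$\omega(y)+\rho^2\omega_2\ge\frac{\gamma^2\rho^2}{8d+1}\ge\eta_k(1+4d)\ge|\phi(y)|.$$
Thus $\phi+\omega\ge-\rho^2(\phi_2+\omega_2)$ on $\mathcal O$. The sum is also nonnegative on $X_k^5$, so it lies in $\mathcal S_k^5$. ∎

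The last rule is where the curvature of the ball matters. Identity (9) is only a Lagrangian relaxation, and it need not certify $\phi$ itself. It does certify $\phi+\omega$ for every disturbance $\omega$.

### D. Construction of the system

**Theorem 1.** *For the data fixed at the start of this section, there are a polytopic system and a rational affine map $\iota:\mathbb R^2\times\mathbb R^2\to\mathbb R^n$ such that, for all $N\ge0$ and $|q|,|q'|\le R$,*
$$\iota(q,q')\in\mathcal D_N(\mathcal B_n)\iff q\in\Pi_{N-3}\ \text{ and }\ q'\in\Pi_{N-4}\ominus\mathcal B_2.\tag{10}$$
*Moreover, for each $N$ there is a set $\mathcal E^{(N)}\subseteq\mathcal B_n$ of rational points, each with $2^{O(N)}$ bits, such that $q\notin\Pi_{N-3}$ already implies $\iota(q,q')\notin\mathcal D_N(\mathcal E^{(N)})$.*

*Proof.* Let $J$ be the disjoint union of $J_1,\dots,J_6$ and an index $0$ of type $\tau(0)=6$. We call its elements *slots*. The state in (3) is
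$$c=(q,q',(\psi^j)_{j\in J}),$$
where $\psi^j$ is a round quadratic of type $\tau(j)$, stored in the coordinates of Section IV-B. Choose a rational $\kappa\in(0,1]$ with $\kappa\Lambda\le\gamma$ and $\kappa\|L_q\|\le\gamma$ for all $|q|\le R+2$.

Call $c$ *$k$-good* if:

- $|q|\le R+2$ and $q\in\Pi_{k-3}$;
- $|q'|\le R+1$ and $q'\in\Pi_{k-4}\ominus\mathcal B_2$;
- $\psi^j=\phi^j+e+[w^j]\in\mathcal S_k^{\tau(j)}$ for all $j$, with $\|\phi^j\|\le\gamma$ and $\sum_j|w^j|^2\le1$.

Let $\mathcal X$ be a rational cube containing every state that satisfies the norm bounds in this list. Let $\mathcal Z_0$ consist of the states in $\mathcal X$ with $\psi^j\ge0$ on $X_0^{\tau(j)}$ for all $j$. Let $\mathcal G$ consist of the pairs $(c,c^+)\in\mathcal X^2$ with
$$c^+=(q',q_*,(e+\phi^j)_{j\in J}),\qquad \phi^0=\kappa L_q,$$
for which there are round quadratics $\chi^1,\dots,\chi^6$ satisfying
$$\psi^j-\chi^{\tau(j)}\in\mathcal H\quad\forall j,\qquad(\kappa\chi^i;(\phi^j)_{j\in J_i})\in\mathcal P_i\quad\forall i.\tag{11}$$
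Both $\mathcal Z_0$ and $\mathcal G$ are rational polytopes. The state $(q_*,q_*,(e)_j)$ is $k$-good for every $k$, so the sufficiency argument below shows that both are nonempty. Apply Lemma 2, and put $\iota(q,q')=(0,c,-1)$ with $c=(q,q',(e)_j)$.

*Necessity.* Let $\mathcal E^{(N)}$ consist of $\mathcal E_0$ and the vectors that equal $-\sigma(y)$ in one slot $j$ and vanish elsewhere, where $y\in X_k^{\tau(j)}$ and $k\le N$. These have $2^{O(N)}$ bits. Let $\mathcal E^{(N)}\subseteq\mathcal E\subseteq\mathcal B_n$, and let $\mathcal F$ be as in Lemma 2. We claim that, for $k\le N$,
$$c\in\mathcal Z_k(\mathcal F)\quad\Longrightarrow\quad q\in\Pi_{k-3}\ \text{ and }\ \psi^j\ge0\text{ on }X_k^{\tau(j)}\ \ \forall j.\tag{12}$$

This holds for $k=0$. Let $c\in\mathcal Z_{k+1}(\mathcal F)$, with $c^+$ as in (3). For $y\in X_k^{\tau(j)}$, apply the disturbance $-\sigma(y)$ in slot $j$. The induction hypothesis and Lemma 3b give $\phi^j(y)\ge0$. For $j=0$, this says that $q\in\Pi_{k-2}$. By soundness, each $\chi^i$ is nonnegative on $X_{k+1}^i$. By (11), so is each $\psi^j$ of type $i$. This proves (12), and with it the last assertion of the theorem.

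If $\mathcal E=\mathcal B_n$ and $N\ge1$, applying (12) to all successors of $c\in\mathcal Z_N(\mathcal B_\nu)$ also gives $q'+\mathcal B_2\subseteq\Pi_{N-4}$. For $N=0$ this inclusion is trivial.

*Sufficiency.* We show by induction that every $k$-good state lies in $\mathcal Z_k(\mathcal B_\nu)$. This is clear for $k=0$. Let $c$ be $(k+1)$-good, and put $s_j=1+\alpha w_1^j\ge0$. By (4),
$$\|\psi^j-s_je\|\le2\gamma.$$
At most one slot has $s_j<1/4$, because this requires $|w^j|>3/4$.

If some slot $j^*$ has $s_{j^*}<1/10$, put $\chi^{\tau(j^*)}=\psi^{j^*}$. Put all remaining $\chi^i=0$. Each difference $\psi^j-\chi^{\tau(j)}$ is then either zero or within $4\gamma$ of $se$ for some $s\ge1/10$. By Lemma 3c, it lies in $\mathcal H$.

We also have $\chi^i\in\mathcal S_{k+1}^i$ and $\|\chi^i\|\le1$. Completeness, applied to $\kappa\chi^i$, gives new children $\phi^j$ that satisfy (11), with
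$$\|\phi^j\|\le\gamma,\qquad \phi^j+\Omega\subseteq\mathcal S_k^{\tau(j)}.$$
The polynomial $\phi^0=\kappa L_q$ has the same two properties, since it is affine and $q\in\Pi_{k-2}$. Finally, $q'+\mathcal B_2\subseteq\Pi_{k-3}$ and $q_*+\mathcal B_2\subseteq\Pi_{k-4}\ominus\mathcal B_2$. Thus $c^++w$ is $k$-good for every $w\in\mathcal B_\nu$, which completes the induction.

Under the right side of (10), the state $(q,q',(e)_j)$ is $N$-good. Lemma 2 now gives (10). ∎

## V. Examples

Both examples use equations that place $(\xi,\zeta)$ on a parabola. Take variables $u_i,v_i$ for $1\le i<b$ and $u_{ij}$ for $1\le i<j<b$, all ranging over $\mathcal C_k$. Put $\xi=\sum_iu_i$ and $\zeta=\sum_iv_i$, and impose the separable equations
$$u_{ij}=u_i-u_j,\qquad \zeta=(b-1)\sum_iu_i^2-\sum_{i<j}u_{ij}^2-b\epsilon_k.\tag{13}$$
For $k\ge1$, let $H=b^{2^{k-1}-1}$, so that $b\epsilon_k=1/(bH^2)$.

**Lemma 5.** *Every solution of (13) has $\zeta=\xi^2-b\epsilon_k$ and $H\xi\in\mathbb Z$. For each integer $1\le j\le H$, some solution has $\xi=j/H$.*

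*Proof.* The formula for $\zeta$ is Lagrange's identity. Since $\zeta\in b\epsilon_k\mathbb Z$, it gives $b(H\xi)^2\in\mathbb Z$. As $H\xi$ is rational and $b$ is prime, $H\xi$ is an integer.

Conversely, let $\xi=j/H$. Both $\xi$ and $\zeta=\xi^2-b\epsilon_k$ are multiples of $b\epsilon_k$ in $[0,1]$. Give $u_i$ the digit $1$ exactly where the base-$b$ digit of $\xi$ is at least $i$, and define $v_i$ from $\zeta$ in the same way. Then $u_i-u_{i'}\in\mathcal C_k$ for $i<i'$, and (13) holds. ∎

### A. A system with no small linear lift

**Theorem 2.** *There is a polytopic system such that, for all sufficiently large $N$, every linear lift of $\mathcal D_N(\mathcal B_n)$ has size at least $2^{2^{N-5}}$.*

*Proof.* Apply Theorem 1 to (13) with $b=11$, and put $k=N-4$. Consider the polygon
$$\mathcal Q=\{q\in[-3,3]^2:\iota(q_*,q)\in\mathcal D_N(\mathcal B_n)\}=[-3,3]^2\cap(\Pi_k\ominus\mathcal B_2).$$
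Within the square, it is described by the inequalities $q_1+q_2\xi+f(\xi)\ge0$ for $\xi\in\xi(\mathcal Y_k)$, where
$$f(\xi)=\xi^2-b\epsilon_k-\sqrt{1+\xi^2}.$$
The function $f$ is convex on $\mathbb R$. For $\xi=j/H$ with $1\le j\le H$, the point $(\xi f'(\xi)-f(\xi),-f'(\xi))$ therefore satisfies all these inequalities, with equality at $\xi$. It lies in $[0,3]\times[-2,0]$. Hence
$$\min_{q\in\mathcal Q}\Big(q_1+\frac jHq_2\Big)+\frac{j^2}{H^2}-b\epsilon_k=\frac{\sqrt{j^2+H^2}}H.\tag{14}$$

*Many of these square roots are independent.* Choose a maximal set $I\subseteq\{1,\dots,H\}$ for which the numbers $j^2+H^2$, $j\in I$, are multiplicatively independent modulo rational squares. Put $r=|I|$.

Let $p\le H/2$ be a prime with $p\equiv1\pmod4$. Since $p\nmid H$, there is $0<j<p$ with $p\mid j^2+H^2$. The numbers $j^2+H^2$ and $(j+p)^2+H^2$ differ modulo $p^2$, so $p$ divides one of them exactly once. By maximality, $p$ divides some number indexed by $I$.

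Each number indexed by $I$ has $O(\log H)$ prime factors. By the prime number theorem for arithmetic progressions, the number of primes $p$ as above is of order $H/\log H$. Therefore, for some constant $c>0$ and all large $H$,
$$r\ge cH/\log^2H.\tag{15}$$

*A small lift cannot produce them.* Suppose that (2) has size $s$. Let $\theta$ be the vector of its at most $s(s+n+1)$ coefficients. Substitute $x=\iota(q_*,q)$. For each $j\in I$, fix the integer variables at values that attain the minimum in (14).

What remains is a linear program in at most $s+2$ variables, whose data are rational affine functions of $\theta$. Cramer's rule, applied to a basic optimal dual solution, gives
$$\sqrt{j^2+H^2}=P_j(\theta)/Q_j(\theta),\qquad Q_j(\theta)\ne0,$$
for polynomials $P_j,Q_j$ with rational coefficients and degree at most $s+2$.

For $I'\subseteq I$, consider the polynomial $\prod_{j\in I'}P_j\prod_{j\in I\setminus I'}Q_j$. Up to a common nonzero factor, its value at $\theta$ is $\prod_{j\in I'}\sqrt{j^2+H^2}$. Square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ [21]. Hence these $2^r$ values are linearly independent over $\mathbb Q$, and so are the $2^r$ polynomials. They have degree at most $r(s+2)$, so
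$$2^r\le\big(r(s+2)+1\big)^{s(s+n+1)}.$$

If $s\le H^{1/3}$, this gives $r=O(H^{2/3}\log H)$, contradicting (15) for large $N$. Thus $s>H^{1/3}=11^{(2^{N-5}-1)/3}$, which exceeds $2^{2^{N-5}}$ for large $N$. ∎

Theorem 2 and Proposition 1 solve Problem 1. The worst-case size is $2^{2^{\Theta(N)}}$, whereas every fixed polytopic disturbance set admits lifts of size $2^{O(N)}$.

### B. A system with coNEXP-hard membership

A Wang tile is a unit square with a color on each edge. In a tiling, adjacent edges must have equal colors. We use the following form of the standard simulation of Turing machines by tiles [19].

*There is a fixed finite tile set, with nonnegative integer colors, for which the following problem is NEXP-complete. Given a word $a_0\dots a_{\ell-1}$ of colors, not all zero, decide whether the $2^\ell\times2^\ell$ square has a tiling whose top edge reads $a_0\dots a_{\ell-1}0\dots0$ and whose other three edges have color $0$.*

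To obtain this form, fix a one-tape nondeterministic machine for a NEXP-complete language that erases its tape before accepting. Rows of tiles carry successive configurations, the blank has color $0$, and one extra tile removes the accepting head. The word is the initial configuration, padded with blanks until $2^\ell$ exceeds the running time.

**Theorem 3.** *There is a polytopic system for which membership in $\mathcal D_N(\mathcal B_n)$ is coNEXP-hard and tolerant membership is coNEXP-complete.*

*Proof.* Choose a prime $b\ge11$ larger than the number of tiles and than every color. To (13), add a variable $y_T$ for each tile $T$, a variable $v$, and the equations
$$\begin{aligned}
(b-1)\sum_Ty_T&=b(1-\epsilon_k),\\
b\sum_T\operatorname{west}(T)\,y_T&=\sum_T\operatorname{east}(T)\,y_T,\\
(1-\delta_k)\Big(\sum_{T:\,\operatorname{west}(T)=0}y_T-v\Big)&=1-\epsilon_k,\\
\sum_T\operatorname{north}(T)\,y_T&=b\xi+\delta_k\sum_T\operatorname{south}(T)\,y_T.
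\end{aligned}\tag{16}$$
Apply Theorem 1 to (13) and (16).

Given a word of length $\ell$, put $k=2\ell$ and $W=2^\ell$, so that $\delta_k=b^{-W}$ and $\epsilon_k=b^{-W^2}$. Encode the word as
$$\xi_a=\sum_{t<\ell}a_tb^{-t-1}.$$
This is a multiple of $1/H$ in $(0,1)$. Number the cells of the square $0,\dots,W^2-1$, row by row. Read digit $t$ of $y_T$ as the indicator that cell $t$ holds tile $T$.

Finite base-$b$ expansions are unique, so for $\xi=\xi_a$ the four equations in (16) have the following meanings.

1. Each cell holds exactly one tile.
2. The east color of cell $t$ equals the west color of cell $t+1$. The first west color and the last east color are $0$.
3. The first cell of each row has west color $0$. Here we use $(1-\epsilon_k)/(1-\delta_k)=\sum_{i<W}b^{-iW}$.
4. The top edge carries the padded word, vertically adjacent colors match, and the bottom edge has color $0$.

Together with Lemma 5, this shows that a tiling exists exactly when some $y\in\mathcal Y_k$ has $\xi(y)=\xi_a$.

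Put $q=(\xi_a^2,-2\xi_a)$. On $\mathcal Y_k$ we have
$$L_q=(\xi-\xi_a)^2-\frac1{bH^2}.$$
Since $H(\xi-\xi_a)$ is an integer, this is negative exactly when $\xi=\xi_a$. Let $N=2\ell+3$ and $x=\iota(q,q_*)$, a point with $O(N)$ bits. By (10), a tiling exists if and only if $x\notin\mathcal D_N(\mathcal B_n)$. This proves coNEXP-hardness.

For the tolerant problem, suppose that a tiling exists. Theorem 1 and Lemma 1 give an $(n+1)$-ary tree $\mathfrak t$ with $x\notin\mathcal D(\mathfrak t)$, whose labels are rational points of $\mathcal B_n$ with $2^{O(N)}$ bits. Let $r\mathfrak t$ be this tree with all labels multiplied by $r$.

Maximizing $r\in[0,1]$ subject to $x\in\mathcal D(r\mathfrak t)$ is a rational linear program of size $2^{O(N)}$. It is either infeasible or has an optimum below $1$ with $2^{O(N)}$ bits. Hence, for a fixed integer $c$,
$$x\notin\mathcal D_N\big((1-2^{-2^{cN}})\mathcal B_n\big).$$
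The same reduction, with tolerance parameter $cN$, therefore proves hardness of tolerant membership. Proposition 2 gives completeness. ∎

**Corollary 1.** *For the system of Theorem 3, membership in $\mathcal D_N(\mathcal B_n)$ is not in coNP, and hence not in P. It is not in EXP unless EXP = NEXP.*

*Proof.* Membership in coNP would give NP = NEXP, contradicting the nondeterministic time hierarchy theorem [22]. The second statement holds because EXP is closed under complement. ∎

This solves the tolerant part of Problem 2. For exact membership the lower bound is unconditional, but our matching upper bound assumes that the square-root sum problem is in NP.

## VI. Conclusion

The Gaussian ellipsoid leaves every set in the Lagrangian recursion polytopic, yet it changes the cost of representing those sets. For a fixed linear system, it can force exact linear lifts of doubly exponential size, where any fixed polytopic disturbance set admits singly exponential ones. It can also make membership coNEXP-hard, where a rational polytope keeps it in EXP.

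Our systems have large dimension, which we have not optimized, and they rely on an exact tangency between the ball and a cone. The results do not rule out efficient approximation to ordinary accuracy, and they do not bound the complexity of the stochastic level-set itself. We leave open the smallest dimension in which the bounds hold, their validity for a generic radius, and the size of semidefinite lifts.

## References

[1] J. D. Gleason, A. P. Vinod, and M. M. K. Oishi, "Underapproximation of reach-avoid sets for discrete-time stochastic systems via Lagrangian methods," arXiv:1704.03555, 2017.

[2] J. D. Gleason, A. P. Vinod, and M. M. K. Oishi, "Lagrangian approximations for stochastic reachability of a target tube," arXiv:1810.07118, 2018.

[3] S. Summers and J. Lygeros, "Verification of discrete time stochastic hybrid systems: A stochastic reach-avoid decision problem," *Automatica*, vol. 46, 2010.

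[4] D. P. Bertsekas and I. B. Rhodes, "On the minimax reachability of target sets and target tubes," *Automatica*, vol. 7, 1971.

[5] I. Kolmanovsky and E. G. Gilbert, "Theory and computation of disturbance invariant sets for discrete-time linear systems," *Math. Probl. Eng.*, vol. 4, 1998.

[6] J. K. Scott, D. M. Raimondo, G. R. Marseglia, and R. D. Braatz, "Constrained zonotopes: A new tool for set-based estimation and fault detection," *Automatica*, vol. 69, 2016.

[7] T. J. Bird, H. C. Pangborn, N. Jain, and J. P. Koeln, "Hybrid zonotopes: A new set representation for reachability analysis of mixed logical dynamical systems," *Automatica*, vol. 154, 2023.

[8] P. O. M. Scokaert and D. Q. Mayne, "Min-max feedback model predictive control for constrained linear systems," *IEEE Trans. Autom. Control*, vol. 43, 1998.

[9] A. P. Vinod, A. Weiss, and S. Di Cairano, "Projection-free computation of robust controllable sets with constrained zonotopes," arXiv:2403.13730, 2024.

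[10] L. Yang, H. Zhang, J.-B. Jeannin, and N. Ozay, "Efficient backward reachability using the Minkowski difference of constrained zonotopes," arXiv:2207.04272, 2022.

[11] M. E. Villanueva and B. Houska, "Verifying control invariance of H-polytopes is coNP-complete," arXiv:2610.36773, 2026.

[12] M. J. Fischer and M. O. Rabin, "Super-exponential complexity of Presburger arithmetic," *SIAM–AMS Proc.*, vol. 7, 1974.

[13] J. H. Davenport and J. Heintz, "Real quantifier elimination is doubly exponential," *J. Symbolic Comput.*, vol. 5, 1988.

[14] C. W. Brown and J. H. Davenport, "The complexity of quantifier elimination and cylindrical algebraic decomposition," in *Proc. ISSAC*, 2007.

[15] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, vol. 94, 2017.

[16] S. Fiorini, T. Rothvoß, and H. R. Tiwary, "Extended formulations for polygons," *Discrete Comput. Geom.*, vol. 48, 2012.

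[17] W. Baur and K. Halupczok, "On lower bounds for the complexity of polynomials and their multiples," *Comput. Complexity*, vol. 8, 1999.

[18] J. P. Jones and Y. V. Matijasevič, "Register machine proof of the theorem on exponential Diophantine representation of enumerable sets," *J. Symbolic Logic*, vol. 49, 1984.

[19] P. van Emde Boas, "The convenience of tilings," in *Complexity, Logic, and Recursion Theory*, Marcel Dekker, 1997.

[20] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, and P. B. Miltersen, "On the complexity of numerical analysis," *SIAM J. Comput.*, vol. 38, 2009.

[21] A. S. Besicovitch, "On the linear independence of fractional powers of integers," *J. London Math. Soc.*, vol. 15, 1940.

[22] J. I. Seiferas, M. J. Fischer, and A. R. Meyer, "Separating nondeterministic time complexity classes," *J. ACM*, vol. 25, 1978.
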